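# The Critical Block Height in Orthogonal Trace-Sum Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal trace-sum maximization (OTSM) estimates $n$ orthonormal frames of size $d\times r$ from noisy pairwise products. For bounded $d$, its semidefinite relaxation is known to be tight up to a Gaussian noise level of order $\sqrt{n/\log n}$. We determine how tightness depends on the height $d$ of the blocks when $r$ is fixed. Taller blocks add unknowns and noise but no signal, yet at first they make the relaxation tolerate *more* noise. There is a critical height, equal to $\log n/\log\log n$ for $r=1$ and to $2\log n/\log\log n$ for every $r\ge2$. Above it, the relaxation is tight all the way to $\sqrt{n/d}$, the noise level at which reliable detection of the signal becomes impossible. Below it, we find the sharp threshold, which has order $\sqrt{n/\log n}$.

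## 1. Introduction

Let $C$ be a symmetric matrix made of $n\times n$ blocks $C_{ij}\in\mathbb R^{d\times d}$, and let $O_{d,r}=\{Y\in\mathbb R^{d\times r}:Y^\top Y=I_r\}$. Generalized canonical correlation analysis and Procrustes analysis lead to the problem

$$\max\ \sum_{i,j=1}^n\operatorname{tr}(Y_i^\top C_{ij}Y_j)\quad\text{s.t.}\quad Y_i\in O_{d,r},\ i\in[n].\tag{OTSM}$$

Won, Zhou and Lange (2021) proposed the semidefinite relaxation (SDR)

$$\max_{U\succeq0}\ \langle C,U\rangle\quad\text{s.t.}\quad U_{ii}\preceq I_d,\ \operatorname{tr}U_{ii}=r,\ i\in[n].\tag{1}$$

We call the SDR *tight* if the two optimal values agree. The standard model for studying tightness is

$$C=GG^\top+\sigma W,\tag{2}$$

where $G=(G_1;\dots;G_n)$ with $G_i\in O_{d,r}$. The noise $W$ is a GOE matrix, with variance $1$ off the diagonal and $2$ on it.

For bounded block sizes, Won, Zhang and Zhou (2022) proved tightness for $\sigma\lesssim n^{1/4}$. The paper *Nearly Optimal Bounds for Orthogonal Trace-Sum Maximization* (Anonymous, n.d.) improved this to $\sigma\lesssim\sqrt{n/\log n}$, matching the known bound for orthogonal group synchronization. What separates OTSM from group synchronization, however, is that $d$ can exceed $r$, and this parameter is absorbed into the constants. We therefore ask:

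> With the number of columns fixed, how does the height of the blocks affect the noise level at which the SDR stops being tight?

One might expect height only to hurt. The nonzero eigenvalues of $GG^\top$ equal $n$ for every $d$, while $\|\sigma W\|\approx2\sigma\sqrt{nd}$ grows. In fact the threshold first rises with $d$, changes order at a critical height, and only then declines.

### 1.1. Main Contributions

Put $\kappa=1$ if $r=1$ and $\kappa=1/2$ if $r\ge2$.

C.1 **A sharp criterion.** For $\sigma\le(1-\varepsilon)\sqrt{n/d}$ with $\sigma=o(\sqrt n)$, tightness is decided by whether
$$\frac{n}{2\sigma^2}+\kappa\,d\log d$$
is above or below $\log n$. We prove both directions.

C.2 **Tightness up to the detection limit.** If $d\ge(1+\varepsilon)\log n/(\kappa\log\log n)$, the SDR solves (OTSM) exactly for every $\sigma\le(1-\varepsilon)\sqrt{n/d}$. This includes instances whose optimizer has an arbitrarily small constant correlation with $G$. For $\sigma\ge(1+\varepsilon)\sqrt{n/d}$, no test reliably detects a uniformly random signal.

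C.3 **One column differs from two.** The critical height doubles from $r=1$ to $r=2$ and is the same for all larger fixed $r$. The cause is that the dual of (1) has only a scalar multiplier for the $d-r$ directions orthogonal to each frame.

### 1.2. Related Work

**Synchronization.** For $d=r=1$, the threshold is $\sqrt{n/(2\log n)}$; see Bandeira, Boumal and Singer (2017). Zhong and Boumal (2018) proved tightness of phase synchronization for $\sigma\lesssim\sqrt{n/\log n}$. For $d=r$, Ling (2022) proved it for $\sigma\lesssim\sqrt n/(\sqrt d(\sqrt d+\sqrt{\log n}))$. These guarantees, like that of Anonymous (n.d.), require $n/\sigma^2\gtrsim\log n$ and an optimizer close to the signal. Our theorem needs neither. We know of no earlier tightness result for these problems that reaches the spectral transition (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2011).

**Leave-One-Out and Cavity Techniques.** Our argument descends from the leave-one-out method of Zhong and Boumal (2018). We apply it to global maximizers and to all small sets of blocks at once. The reaction term that appears goes back to Thouless, Anderson and Palmer (1977). Javanmard, Montanari and Ricci-Tersenghi (2016) used the nonrigorous cavity method to predict the accuracy of synchronization relaxations.

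**Relaxations with Growing Parameters.** The closest result in spirit is that of Guo, Fang and Lu (2026), who find the tightness boundary for block models with logarithmically many communities. They obtain a correction to the dual certificate from a Schur complement onto rare vertices. Their candidate solution is the planted partition. Ours moves with the noise, and this movement cancels the analogous correction to leading order. The remainder of that cancellation determines the critical height.

**Notation.** We write $N=nd$ and identify $O_{d,r}^n$ with a subset of $\mathbb R^{N\times r}$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm HS}$ are the operator, Frobenius and Hilbert–Schmidt norms. We put $|h|=(h^\top h)^{1/2}$ and $d_F(X,Y)=\min_{Q\in O(r)}\|X-YQ\|_F$, and $\sigma_r(h)$ is the smallest singular value of $h$. For $S\subseteq[n]$, the matrix $Y_S$ is $Y$ with the blocks outside $S$ set to zero.

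Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,K>0$, and those in $\lesssim$ and $O(\cdot)$, depend only on $r$ and $\varepsilon$. Standard Gaussian concentration, net arguments and the Hanson–Wright inequality are used as in Vershynin (2018). We also use the inequality of Araki and Yamagami (1981),
$$\big\||h|-|h'|\big\|_F\le\sqrt2\,\|h-h'\|_F.\tag{3}$$

## 2. Preliminaries

### 2.1. Problem Setting

The rank $r$ is fixed. The height $d>r$, the noise level $\sigma>0$ and the signal $G$ may depend on $n$. Define
$$D=\frac n{\sigma^2},\qquad s=\frac dD=\frac{\sigma^2d}{n},\qquad J=\frac D2+\kappa\,d\log d.$$
We work with $A=C/n=GG^\top/n+H$, where $H$ has off-diagonal variance $s/N$. Let $f(Y)=\langle Y,AY\rangle$, and let $X$ be a global maximizer of $f$ on $O_{d,r}^n$. All maximizers are chosen measurably.

### 2.2. Optimality Conditions

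The certificate below is due to Won, Zhou and Lange (2021). We also need its necessity for tightness.

**Lemma 2.1.** *There are symmetric matrices $\Lambda_i\succeq-\|A_{ii}\|I$ with $(AX)_i=X_i\Lambda_i$. For $Y\in O_{d,r}^n$ and $\Delta=X-Y$,*
$$f(X)-f(Y)=\sum_i\langle\Delta_i\Lambda_i,\Delta_i\rangle-\langle\Delta,A\Delta\rangle.\tag{4}$$
*Let $\tau_i=\lambda_{\min}(\Lambda_i)$ and $L=\operatorname{BlkDiag}\big(X_i(\Lambda_i-\tau_iI)X_i^\top+\tau_iI\big)-A$. The SDR is tight if and only if $L\succeq0$. If $L+XX^\top/n\succ0$, then $XX^\top$ is its unique solution.*

To treat (4) and $L$ together, define two operators on $\mathbb R^{d\times r}$, with $\tau=\lambda_{\min}(\Lambda)$:
$$\Phi_0(Y,\Lambda)w=w\Lambda,\qquad \Phi_1(Y,\Lambda)w=Y(\Lambda-\tau I)Y^\top w+\tau w.$$
For $a\in\{0,1\}$, define an operator on $\mathbb R^{N\times r}$ by
$$\mathcal L_a=\operatorname{BlkDiag}\big(\Phi_a(X_i,\Lambda_i)\big)-A+XX^\top/n,$$
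where $N\times N$ matrices act by left multiplication. Let $P_1=I$, and let $P_0$ be the projection onto the tangent space at $X$:
$$(P_0w)_i=w_i-\tfrac12X_i(X_i^\top w_i+w_i^\top X_i).$$
By (4), $\mathcal L_0$ is always nonnegative on the range of $P_0$. Tightness is equivalent to $\mathcal L_1\succeq0$.

## 3. Main Results

**Theorem 3.1** (Overall). *Fix $r\ge1$ and $\varepsilon\in(0,1)$. Each of the following holds w.h.p.*

*(1) If $s\le1-\varepsilon$ and $J\ge(1+\varepsilon)\log n$, then $XX^\top$ is the unique solution of the SDR. Moreover, $\|G^\top X\|_F^2/(rn^2)=1-s+o(1)$.*

*(2) If $s\le1-\varepsilon$, $D\to\infty$ and $J\le(1-\varepsilon)\log n$, then the SDR is not tight.*

*(3) If $s\ge1+\varepsilon$ and $d\le n^{1/3}$, then the SDR is not tight.*

If $d\log\log n/\log n\to\beta$, then also $d\log d/\log n\to\beta$. The theorem therefore gives the following.

**Corollary 3.2** (Critical height). *Suppose that $d\to\infty$, $d\le n^{1/3}$, and $d\log\log n/\log n\to\beta\in[0,\infty]$ with $\kappa\beta\ne1$. Put*
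$$\sigma_c^2=\begin{cases}\dfrac{n}{2(1-\kappa\beta)\log n},&\kappa\beta<1,\\[2ex] n/d,&\kappa\beta>1.\end{cases}$$
*The SDR is tight w.h.p. if $\sigma\le(1-\varepsilon)\sigma_c$. It is w.h.p. not tight if $\sigma\ge(1+\varepsilon)\sigma_c$ and $s$ stays bounded away from $1$.*

**Proposition 3.3** (Detection limit). *Let the $G_i$ be independent and uniform on $O_{d,r}$. If $d\to\infty$ and $s\ge1+\varepsilon$, then no test distinguishes $C$ from $\sigma W$ with both error probabilities tending to zero.*

*Remark 3.4.*

- For $r\ge2$, raising $\beta$ from $1.9$ to $2.1$ multiplies the tolerable noise level by a factor of order $\sqrt{\log\log n}$.
- At $\beta=1.5$ and $s=1/2$, the SDR is tight for $r=1$ and not tight for $r=2$.
- For bounded $d$, parts (1) and (2) put the transition at $\sqrt{n/(2\log n)}$. Thus the logarithm in Anonymous (n.d.) is necessary in that paper's setting.

The rest of this section states the lemmas behind parts (1) and (2). In all of them we assume $s\le1-\varepsilon$ and $D\to\infty$. The latter is automatic in part (1), since $d\le D$.

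### 3.1. Global Structure

Put $\rho=(\log D)/D+N^{-1/4}$ and $\lambda=\lambda_{\max}(A)$.

**Lemma 3.5.** *W.h.p. the following hold.*

*(a) $\|H\|\le3$, $\|A\|\le4$, $\lambda=1+s+o(1)$, and $A-XX^\top/n\preceq(2\sqrt s+o(1))I$. Also $X^\top GG^\top X/n^2=(1-s)I+o(1)$.*

*(b) $\frac1n\sum_i\|\Lambda_i-\lambda I\|_F^2\lesssim\rho$ and $\|\frac1n\sum_i\Lambda_i-\lambda I\|\lesssim\rho$.*

*(c) $d_F(X,Y)^2\lesssim f(X)-f(Y)+n\rho$ for every $Y\in O^n_{d,r}$.*

Let $\delta=(1-\sqrt{1-\varepsilon})^2/8\le\varepsilon/8$. The set of *atypical* blocks is
$$T=\{i:\|\Lambda_i-(1+s)I\|>\delta\},$$
and $|T|\lesssim n\rho$ by the lemma.

Let $\hat\Lambda_i$ be $\Lambda_i$ with its eigenvalues clipped to $[1+s-2\delta,1+s+2\delta]$. Let $\mathcal M_a$ be $\mathcal L_a$ with each $\Lambda_i$ replaced by $\hat\Lambda_i$. Since $1+s-2\sqrt s\ge8\delta$, we have $5\delta I\preceq\mathcal M_a\preceq8I$. Let
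$$R_a=(P_a\mathcal M_aP_a+I-P_a)^{-1}-(I-P_a)\tag{5}$$
be the inverse of the compression of $\mathcal M_a$ to the range of $P_a$.

For a self-adjoint operator $F$ on $\mathbb R^{N\times r}$, define a symmetric $r\times r$ matrix $\chi[F]$ by
$$u^\top\chi[F]u=\frac sN\sum_{l=1}^N\langle e_lu^\top,F(e_lu^\top)\rangle .$$
This map preserves the semidefinite order, and
$$\|\chi[F]\|\le\min\Big\{\frac{s\|F\|_{\rm HS}}{\sqrt N},\ \frac{s\|F\|\operatorname{rank}F}N\Big\}.\tag{6}$$
The *reaction terms* are $\chi_a=\chi[R_a]$. Since $R_1$ acts by left multiplication, $\chi_1$ is a multiple of the identity.

### 3.2. Leave-Set-Out Technique

*Core difficulty.* When $D\ll\log n$, we cannot confine all blocks to a neighborhood in which the power iteration contracts. Instead we delete the whole set of offending blocks and show that most of them see an unlikely Gaussian field. Because that set depends on the noise, our estimates must hold for all small sets simultaneously.

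For $S\subset[n]$ with $|S|=k$, let $X^S$ maximize the problem with data $A_{S^cS^c}$, padded with zero blocks on $S$. Put $e_S=d_F(X_{S^c},X^S)$, and let $Q=Q_S$ attain this distance. The *cavity fields* are
$$h_i^S=(AX^S)_i=G_iM_S+\sqrt{(1-k/n)/D}\;Z_i,\qquad i\in S,\tag{7}$$
where $M_S=G^\top X^S/n$. Given $A_{S^cS^c}$, the $Z_i$ are independent standard Gaussian $d\times r$ matrices.

**Lemma 3.6** (Cavity equations). *Let $\alpha\to0$ be deterministic, with $\alpha\ge1/n$ and $|T|\le\alpha n$ w.h.p. Put $\zeta=\alpha^{1/5}$. W.h.p. the following hold for all $S$ with $1\le k\le\alpha n$.*

*(a) $e_S^2\lesssim k+|T|$ and $\|A_{SS}\|\lesssim\zeta$. Also $Q\chi_0Q^\top=\chi^S+O(\zeta)$, where $\chi^S$ depends only on $A_{S^cS^c}$.*

*(b) $\sum_{i\in S}\|X_i(\Lambda_i-\chi_0)-h_i^SQ\|_F^2\lesssim\zeta^2(k+e_S^2)$.*

*(c) Let $S\supseteq T$ and $a\in\{0,1\}$. Let $\mathcal W$ be the space of matrices in the range of $P_a$ that are supported on $S^c$. For every $y$ supported on $S$, there is $z\in\mathcal W$ with $\|z\|_F\lesssim\|y\|_F$ such that, for all $w\in\mathcal W$,*
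$$\begin{aligned}\langle y+w,\mathcal L_a(y+w)\rangle={}&\sum_{i\in S}\langle y_i,\Phi_a(X_i,\Lambda_i)y_i-y_i\chi_a\rangle+\langle w-z,\mathcal M_a(w-z)\rangle\\&+O(\zeta)\big(\|y\|_F^2+\|w\|_F^2\big).\end{aligned}$$

By part (a) and Lemma 3.5(a), w.h.p. all these sets satisfy $M_S^\top M_S=(1-s)I+o(1)$, for some deterministic rate $o(1)$. We call such sets *regular*. Regularity of $S$ depends only on $A_{S^cS^c}$.

The next lemma applies to the fields of a regular set. It involves the scales
$$\eta_-=\frac{sD^{-\kappa}}{\log^2D},\qquad\eta_+=D^{-\kappa}\log D.$$

**Lemma 3.7** (Gaussian fields). *Let $h=G_iM+\nu Z$ with $Z$ standard Gaussian, $M^\top M=(1-s)I+o(1)$ and $\nu^2=(1+o(1))/D$. Uniformly in these parameters:*

*(a) $\mathbb P(\||h|-I\|>\delta/2)\le e^{-c_0D}$ for a constant $c_0>0$.*

*(b) $\mathbb P(\sigma_r(h)\le\eta)=e^{-(1+o(1))J}$ for $\eta_-\le\eta\le2\eta_+$.*

*(c) If $r\ge2$, then $\sup_{x\in\mathbb R}\mathbb P\big(\big||h|_{12}-x\big|\le1/(\sqrt D\log D)\big)\to0$.*

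**Lemma 3.8** (Atypical blocks). *W.h.p. $\chi_0=sI+o(1)$ and $|T|<ne^{-c_0D/4}$.*

### 3.3. Verifying Optimality

If $D\ge(4/c_0)\log n$, then $T$ is empty and $\mathcal L_1=\mathcal M_1\succ0$, so the SDR is tight. The remaining lemmas assume $D\lesssim\log n$ and use
$$\alpha=e^{-\sqrt D},\qquad\zeta=\alpha^{1/5}.\tag{8}$$
Then $\alpha=n^{-o(1)}$, $\rho\lesssim(\log D)/D$, and w.h.p. $|T|\le\alpha^2n$. Furthermore, $\zeta$ is smaller than every fixed power of $1/D$, whereas $\eta_-\ge D^{-3}$.

**Lemma 3.9** (Blockwise test). *W.h.p. the following hold.*

*(a) $\Lambda_i\succeq\chi_0-O(\zeta)I$ for all $i$. If the SDR is tight, then $\Lambda_i\succeq\chi_1-O(\zeta)I$ for all $i$.*

*(b) If $\Lambda_i\succeq\chi_1+\eta_-I$ for all $i$, then $\mathcal L_1\succ0$.*

*(c) If $1\le|S|\le\alpha^2n$ and $\Lambda_i\succeq\chi_0+\eta_-I$ for all $i\notin S$, then $e_S\lesssim\sqrt{|S|}/\eta_-$.*

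**Lemma 3.10** (Reaction gap). *W.h.p. $5\eta_-I\preceq\chi_1-\chi_0\preceq\frac12\eta_+I$.*

These lemmas explain the criterion. Up to rotation, $\Lambda_i\approx\chi_0+|h_i|$, while the certificate requires $\Lambda_i\succeq\chi_1$. Block $i$ therefore destroys tightness only when $\sigma_r(h_i)$ falls below the gap $\chi_1-\chi_0$, which is roughly $d^{-\kappa}$. For this to happen, a Gaussian vector in $\mathbb R^d$ must cancel its mean and land in a ball of that radius. These two requirements give the two terms of $J$.

## 4. Comparison with Reported Experiments

We have run no new experiments. Anonymous (n.d.) takes $d=10$, $r=3$ and $n\le1000$, and observes a boundary near $\sigma=0.158\sqrt n$. For those parameters $\kappa d\log d\approx11.5$ exceeds $\log n\le6.91$. The experiments thus lie on the tall side of our criterion, where no logarithm is predicted. Under our normalization the observed boundary is about $\frac12\sqrt{n/d}$. Our asymptotic theorem does not determine this constant at $d=10$.

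## 5. Conclusion

Short blocks lose tightness through a rare, nearly singular field. Beyond height $\log n/(\kappa\log\log n)$ no such field occurs, and the relaxation is exact up to the detection limit. We have not treated the critical windows $s\to1$ and $J/\log n\to1$, unequal heights, or missing observations. Convergence of the generalized power method throughout the tight region also remains open.

# Appendices

## A. Proof of Lemma 2.1

With the other blocks fixed, $f+\|A_{ii}\|\|Y_i\|_F^2$ is convex in $Y_i$ and is maximized over $O_{d,r}$ at $X_i$. Hence $X_i$ also maximizes its linearization. This means that $(AX)_i+\|A_{ii}\|X_i$ equals $X_i$ times a positive semidefinite matrix, which proves the first claim.

The self-adjoint operator $w\mapsto(w_i\Lambda_i)_i-Aw$ annihilates $X$, and its quadratic form at $Y$ equals $f(X)-f(Y)$. This proves (4).

Since $d>r$, the point $U=(r/d)I$ is strictly feasible, so strong duality holds and the dual is attained. The dual variables are $\Psi_i\succeq0$ and $t_i\in\mathbb R$, subject to $\operatorname{BlkDiag}(\Psi_i+t_iI)\succeq A$. Complementary slackness with $XX^\top$ is equivalent to $\Psi_i=X_i(\Lambda_i-t_iI)X_i^\top$, which requires $t_i\le\tau_i$. The resulting matrix $\Psi_i+t_iI$ increases with $t_i$. Thus a complementary dual feasible point exists exactly when $L\succeq0$.

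We have $LX=0$. If $L+XX^\top/n\succ0$, then $L\succeq0$ and its kernel is the column space of $X$. Every solution of the SDR is then $XBX^\top$ with $B\preceq I_r$ and $\operatorname{tr}B=r$. Hence $B=I_r$. $\square$

## B. Proof of Lemma 3.5

**Step 1: Spectrum.** We use the standard resolvent argument for spiked matrices. W.h.p. $\|H\|\le(2+o(1))\sqrt s$. For $x\in[1+s-4\delta,4]$, put
$$F(x)=G^\top(x-H)^{-1}G/n,\qquad g_N(x)=N^{-1}\operatorname{tr}(x-H)^{-1}.$$
Orthogonal invariance, concentration on the sphere and a net in $x$ show that w.h.p.
$$\|F-g_NI\|+\|F'-g_N'I\|\le N^{-1/3}$$
on this interval. By the semicircle law, $g_N$ and $g_N'$ are uniformly within $o(1)$ of $g$ and $g'$, where $g$ is the semicircle Stieltjes transform. It satisfies $x=1/g+sg$, so $g(1+s)=1$ and $g'(1+s)=-1/(1-s)$.

The number of eigenvalues of $A$ above $x$ equals the number of eigenvalues of $F(x)$ above $1$. Hence the top eigenvalues $\lambda_1,\dots,\lambda_r$ of $A$ equal $1+s+o(1)$ and lie within $O(N^{-1/3})$ of one another. By interlacing, $\lambda_{r+1}\le\|H\|$.

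Let $V$ hold the top $r$ eigenvectors, with $V^\top V=nI$, and put $M_0=G^\top V/n$. Column $j$ of $V$ is $(\lambda_j-H)^{-1}GM_0e_j$. Thus $I=-M_0^\top F'(1+s)M_0+o(1)$, which gives $M_0^\top M_0=(1-s)I+o(1)$.

**Step 2: Rounding.** The law of $A$ is invariant under orthogonal conjugations that fix $G$. We may therefore write $V=GM_0+UM_1$, where $U$ is uniform subject to $U^\top U=nI$ and $G^\top U=0$. Here $M_0^\top M_0+M_1^\top M_1=I$. The identity $UM_1\operatorname{diag}(\lambda_j)=(I-GG^\top/n)HV$ gives $\|M_1\|\lesssim\sqrt s$.

Second and fourth moments on the sphere give
$$\mathbb E\big(\|G_i^\top U_i\|_F^2+\|U_i^\top U_i-I\|_F^2\big)\lesssim1/d.$$
Expanding $V_i^\top V_i$ and using Markov's inequality, we obtain w.h.p.
$$\sum_i\|V_i^\top V_i-I\|_F^2\lesssim\frac{ns\log D}d\le n\rho.$$
So the blockwise polar factor $\bar V\in O_{d,r}^n$ of $V$ satisfies $\|\bar V-V\|_F^2\lesssim n\rho$.

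**Step 3: The maximizer.** The form $q(Y)=\langle Y,(\lambda I-A)Y\rangle$ is nonnegative and equals $rn\lambda-f(Y)$ on $O_{d,r}^n$. Hence
$$q(X)\le q(\bar V)\le2q(V)+2q(\bar V-V)\lesssim n\rho.$$
Now $\sum_i\|\Lambda_i-\lambda I\|_F^2=\|(\lambda I-A)X\|_F^2\le8q(X)$. Also $\sum_i(\lambda I-\Lambda_i)=X^\top(\lambda I-A)X$ is positive semidefinite with trace $q(X)$. This proves (b).

For $Y\in O^n_{d,r}$, the spectral gap gives
$$d_F(Y,V)^2\le2\|(I-VV^\top/n)Y\|_F^2\lesssim q(Y).$$
This proves (c) and shows that $d_F(X,V)^2=o(n)$. The remaining claims of (a) then follow from Step 1. $\square$

## C. Proof of Lemma 3.6

Write $X'=X^SQ$, $\Delta=X_{S^c}-X'$ and $b=\sqrt k+e_S$. Error terms for matrices are measured in Frobenius norm.

**Step 1: Stability.** The point $Y=X_S+X'$ is feasible. By the choice of $Q$, the matrix $X^\top Y$ is symmetric and positive semidefinite. Consequently,
$$d_F(X,Y)=e_S,\qquad X^\top\Delta=-X'^\top\Delta=\tfrac12\Delta^\top\Delta.\tag{9}$$
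Since $f(X_{S^c})\le f(X')$, we have $f(X)-f(Y)\le2\langle\Delta,AX_S\rangle\lesssim\sqrt k\,e_S$. Lemma 3.5(c) then gives $e_S^2\lesssim k+n\rho=o(n)$. By (4) and (9),
$$\langle\Delta,\mathcal L_0\Delta\rangle\le K\sqrt k\,e_S+e_S^4/(4n).\tag{10}$$
The matrix $\Lambda_i-\hat\Lambda_i$ vanishes off $T$ and is at least $-KI$ on $T$. So the left side of (10) is at least $5\delta e_S^2-O(|T|)$. It follows that $e_S^2\lesssim k+|T|$, and hence $b^2\lesssim\alpha n$.

For $j\notin S$, let $\Lambda_j'$ be the multiplier of $X'$ in the reduced problem, and put $\Gamma_j=\Lambda_j-\Lambda'_j$. By Lemma 2.1, $\Lambda_j+4I=|((A+4I)X)_j|$, and the same holds with primes. Thus (3) gives $\sum_j\|\Gamma_j\|_F^2\lesssim b^2$. Therefore the set
$$\Omega=\{j\notin S:\ j\in T\ \text{ or }\ \|\Delta_j\|_F+\|\Gamma_j\|_F>\zeta\}$$
has size $O(\alpha^{3/5}n)\le\sqrt\alpha\,n$. Outside $\Omega$, clipping does not change $\Lambda'_j$.

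**Step 2: Reduced operators.** On matrices supported on $S^c$, define
$$\mathcal M_a'=\operatorname{BlkDiag}\big(\Phi_a(X'_j,\hat\Lambda'_j)\big)-A_{S^cS^c}+X'X'^\top/n.$$
Define $P'_a$ and $R'_a$ from $X'$ and $\mathcal M'_a$ as before. Extend all three operators by zero on $S$, and put $\chi'_a=\chi[R'_a]$.

To keep $R_a'$ and $\mathcal M_a'R_a'$ bounded on every outcome, set $R'_a=0$ unless $\delta I\preceq\mathcal M'_a\preceq8I$ on $S^c$. By Lemma 3.5(a) and $e_S^2=o(n)$, w.h.p. this exception occurs for no $S$.

Let $\mathcal M^c_a$ be the compression of $\mathcal M_a$ to $S^c$. On $S^c$, the operators $P_a-P'_a$ and $\mathcal M^c_a-\mathcal M'_a$ are block diagonal, apart from a term of bounded rank and norm $O(\sqrt\alpha)$ in the latter. Their $j$th blocks have norm
$$O\big(\min\{1,\|\Delta_j\|_F+\|\Gamma_j\|_F\}\big).\tag{11}$$
The rows and columns in $S$ contribute bounded operators of rank $O(dk)$. Hence
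$$\|P_a-P_a'\|_{\rm HS}^2+\|\mathcal M_a-\mathcal M'_a\|_{\rm HS}^2\lesssim db^2\lesssim\alpha N.$$
By (5), the resolvent identity and (6), we get $\|\chi_a-\chi_a'\|\lesssim\sqrt\alpha$.

**Step 3: Gaussian estimates.** Let $B$ keep the blocks $H_{ji}$ with $j\notin S$ and $i\in S$, and vanish elsewhere. We claim that w.h.p.
$$\|(FBy)_{\Omega'}\|_F\le\zeta\|y\|_F,\qquad\|B^\top R'_aBy-y\chi_a'\|_F\le\zeta\|y\|_F,\qquad\|H_{SS}\|\le\zeta.\tag{12}$$
The claim is simultaneous over all $S$, all $\Omega'$ with $|\Omega'|\le\sqrt\alpha\,n$, all $y$ supported on $S$, and all $F\in\{I,R'_a,\mathcal M'_aR'_a\}$.

Changing $Q$ conjugates the primed operators by a right multiplication, which commutes with $B$. So it suffices to prove (12) with $X'=X^S$. For the same reason, $\chi^S:=Q\chi_0'Q^\top$ depends only on $A_{S^cS^c}$.

With $X'=X^S$, the matrix $B$ is independent of the primed operators. For fixed unit $y$, the matrix $By$ is Gaussian with covariance at most $I/N$, and $\mathbb E_B\langle By,R'_aBy\rangle=\langle y\chi'_a,y\rangle$. Gaussian tails and Hanson–Wright show that each bilinear or quadratic form underlying (12), evaluated at fixed unit vectors, exceeds $\zeta/2$ in modulus with probability at most $2e^{-cN\zeta^2}$.

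The number of choices of $S$, $\Omega'$ and points in $1/4$-nets is $\exp(O(N\sqrt\alpha\log(1/\alpha)))=\exp(o(N\zeta^2))$. Since $N\zeta^2\ge n^{3/5}$, a union bound proves (12). As $\|A_{SS}\|\le\alpha+\zeta$, part (a) follows.

**Step 4: Proof of (b).** Take $a=0$ and omit it from the operators. Subtracting the two stationarity equations on $S^c$ gives
$$\mathcal M'\Delta=BX_S-(X'_j\Gamma_j)_j+\xi,\tag{13}$$
where
$$\xi_j=\Delta_j(\hat\Lambda'_j-\Lambda'_j)-\Delta_j\Gamma_j+G_jG^\top X_S/n+X'_jX'^\top\Delta/n.$$

Call a matrix $v$ supported on $S^c$ *thin* if $\|v\|_F\lesssim b$ and $\|v_{\Omega^c}\|_F\lesssim\zeta b$. For thin $v$, the first bound in (12) gives $\|B^\top F^*v\|_F\lesssim\zeta b$.

The matrix $\xi$ is thin. Indeed, (13) itself gives $\|\xi\|_F\lesssim b$. Outside $\Omega$, its first term vanishes and its second has norm $O(\zeta b)$. By (9), its last two terms have norm $O((k+e_S^2)/\sqrt n)=O(\sqrt\alpha\,b)$. The constraints $X_j^\top X_j=X_j'^\top X_j'=I$ give
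$$(I-P')\Delta=-\tfrac12(X'_j\Delta_j^\top\Delta_j)_j,$$
which is thin as well.

Since $\Gamma_j$ is symmetric, $R'$ annihilates $(X'_j\Gamma_j)_j$. Using $R'\mathcal M'P'=P'$, we obtain from (13)
$$\Delta=R'BX_S+R'\xi+(I-R'\mathcal M')(I-P')\Delta.$$
Multiplying by $B^\top$ and using (12) gives $B^\top\Delta=X_S\chi_0+O(\zeta b)$. Finally, for $i\in S$,
$$X_i\Lambda_i=h_i^SQ+(A\Delta)_i+(AX_S)_i .$$
Since $\|A_{SS^c}-B^\top\|\le\sqrt\alpha$ and $\|A_{SS}\|\lesssim\zeta$, part (b) follows.

**Step 5: Proof of (c).** Omit the index $a$. Because $S\supseteq T$, the compression of $\mathcal L$ to $S^c$ is $\mathcal M^c$. Up to the stated error,
$$\langle y+w,\mathcal L(y+w)\rangle=\sum_{i\in S}\langle y_i,\Phi(X_i,\Lambda_i)y_i\rangle-2\langle w,By\rangle+\langle w,\mathcal M^cw\rangle.$$
Put $z'=R'By$ and $z=Pz'$. By (11) and (12), both $z-z'=(P-P')z'$ and $\mathcal M^cz-\mathcal M'z'$ are $O(\zeta\|y\|_F)$. Since $P'(\mathcal M'z'-By)=0$, the same bounds give
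$$P(\mathcal M^cz-By)=(P-P')(\mathcal M'R'-I)By+O(\zeta\|y\|_F)=O(\zeta\|y\|_F).$$
Up to the stated error, it follows that
$$\langle w,By\rangle=\langle w,\mathcal M^cz\rangle,\qquad\langle z,\mathcal M^cz\rangle=\langle z',By\rangle=\langle y\chi,y\rangle.$$
Completing the square proves (c). $\square$

## D. Proof of Lemma 3.7

For a unit vector $u$, we have $hu\sim\mathcal N(G_iMu,\nu^2I_d)$ and $\mathbb E\|hu\|^2=1+o(1)$.

**(a)** The norm $\|hu\|$ is $\nu$-Lipschitz in $Z$. Apply Gaussian concentration on a net of the unit sphere of $\mathbb R^r$ of constant size.

**(b)** On the ball of radius $\eta=o(1)$ about the origin, the density of $hu$ equals
$$(2\pi\nu^2)^{-d/2}\exp\big(-(1-s+o(1))D/2\big).$$
The ball has volume $e^{O(d)}d^{-d/2}\eta^d$. Since $sD=d$,
$$\log\mathbb P(\|hu\|\le\eta)=-(1+o(1))\frac D2+d\log\eta+\frac d2\log\frac1s+O(d).$$
For $\eta_-\le\eta\le4\eta_+$, we have $\log\eta=-\kappa\log d+O(\log(1/s)+\log\log D)$. Moreover, $J/d=1/(2s)+\kappa\log d\to\infty$, and
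$$1+\log(1/s)+\log\log D\lesssim\log(J/d)=o(J/d).$$
So $\mathbb P(\|hu\|\le\eta)=e^{-(1+o(1))J}$ throughout this range. This gives the lower bound.

For the upper bound, $\mathbb P(\|h\|>\log D)\le e^{-cD\log^2D}\le e^{-2J}$. Take a net of the unit sphere with mesh $\eta/\log D$. Its size is $D^{O(1)}=e^{o(J)}$. If $\|h\|\le\log D$ and $\sigma_r(h)\le\eta$, then some net point satisfies $\|hu\|\le2\eta$. A union bound completes the proof.

**(c)** Let $Z_0=G_i^\top Z$, and let $Z_1$ be the component of $Z$ orthogonal to $G_i$. Put $\Sigma=\mathbb Eh^\top h=I+o(1)$. Then
$$\sqrt D(h^\top h-\Sigma)=(M^\top Z_0+Z_0^\top M)+\sqrt D\,\nu^2\big(Z_1^\top Z_1-(d-r)I\big)+o_{\mathbb P}(1).$$
The two main terms are independent and bounded in probability. The $(1,2)$ entry of the first is Gaussian with variance $2(1-s)+o(1)\ge\varepsilon$.

By Taylor expansion of the matrix square root near $I$, the matrix $\sqrt D(|h|-\Sigma^{1/2})$ equals half the displayed expression plus $o_{\mathbb P}(1)$. Its $(1,2)$ entry is thus within $o_{\mathbb P}(1)$ of a variable with uniformly bounded density. This proves (c). $\square$

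## E. Proof of Lemma 3.8

The bounded operator $\mathcal M_0^{-1}-R_0$ vanishes on the range of $\mathcal M_0P_0$, so its rank is at most $nr^2$. By (6),
$$\chi_0=\chi[\mathcal M_0^{-1}]+O(1/D).\tag{14}$$
Lemma 3.5 gives $\|\mathcal M_0-((1+s)I-H)\|_{\rm HS}^2=o(N)$. Hence $\chi_0=s\,g_N(1+s)I+o(1)=sI+o(1)$.

Suppose that $T$ is nonempty. Apply Lemma 3.6 with $\alpha=\sqrt\rho+1/n$ and $S=T$. Then $e_S^2\lesssim k$, so at least half of the indices $i\in S$ satisfy
$$\|X_i(\Lambda_i-sI)-h_i^SQ\|_F=o(1).$$
For $i\in T$, the matrix $\Lambda_i-sI$ has an eigenvalue outside $[1-\delta,1+\delta]$. By Lemma 2.1, this eigenvalue is at least $-s-o(1)\ge-1+\varepsilon/2$. Its modulus is therefore also outside that interval. Thus $\||h_i^S|-I\|>\delta/2$ for at least half of the indices in $S$.

By (7) and Lemma 3.7(a), the probability that some regular set of size $k\ge ne^{-c_0D/4}$ has this property is at most
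$$\sum_{k\ge ne^{-c_0D/4}}\binom nk2^ke^{-c_0Dk/2}\le\sum_{k\ge1}\big(2e\cdot e^{-c_0D/4}\big)^k\to0.\qquad\square$$

## F. Proof of Lemma 3.9

**(a)** Use Lemma 3.6(c) with $S=T\cup\{i\}$ and $w=z$. Let $y$ have the single nonzero block $y_i=vu^\top$, where $u,v$ are unit vectors and $X_i^\top v=0$. Such a $v$ exists because $d>r$. Then $y+z$ lies in the range of $P_a$.

For $a=0$ the form is nonnegative, so $u^\top(\Lambda_i-\chi_0)u\ge-O(\zeta)$. For $a=1$ the form is nonnegative when the SDR is tight, and then $\tau_i-u^\top\chi_1u\ge-O(\zeta)$.

**(b)** Suppose that the sum over $S$ in Lemma 3.6(c) is at least $\eta_-\|y\|_F^2$. Since $\|w\|_F^2\lesssim\|w-z\|_F^2+\|y\|_F^2$ and $\zeta=o(\eta_-)$, it follows that
$$\langle y+w,\mathcal L_a(y+w)\rangle\ge c\eta_-\big(\|y\|_F^2+\|w\|_F^2\big).\tag{15}$$
For $a=1$ and $S=T\cup\{1\}$, the supposition holds because $\Phi_1(X_i,\Lambda_i)\succeq\tau_iI$ and $\chi_1$ is scalar.

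**(c)** Let $\Delta=X_{S^c}-X^SQ$. By Lemma 3.6(a), $e_S^2\lesssim\alpha^2n$. Hence the set
$$S_1=S\cup T\cup\{j:\|\Delta_j\|_F>\zeta\}$$
has size at most $\alpha n$. Put $y=\Delta_{S_1}$ and $w=P_0\Delta_{S_1^c}$.

The normal component of $\Delta_j$ has norm at most $\|\Delta_j\|_F^2/2$, so $\|\Delta-y-w\|_F\le\zeta e_S$. This remainder is supported off $T$, so $\mathcal L_0$ acts on it as the bounded operator $\mathcal M_0$.

Since $y$ vanishes on $S$, inequality (15) applies with $a=0$ and the set $S_1$. We conclude that $\langle\Delta,\mathcal L_0\Delta\rangle\ge c\eta_-e_S^2$. Comparing with (10) and using $e_S^2/n=o(\eta_-)$ proves the claim. $\square$

## G. Proof of Lemma 3.10

**Step 1: Upper bound.** By (14), $\chi_1-\chi_0=\chi[\mathcal M_1^{-1}-\mathcal M_0^{-1}]+O(1/D)$. If $r=1$, then $\mathcal M_1=\mathcal M_0$. If $r\ge2$, then
$$\|\mathcal M_1-\mathcal M_0\|_{\rm HS}^2\lesssim d\sum_i\|\hat\Lambda_i-\lambda I\|_F^2\lesssim N\rho,$$
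so the first term is $O(\sqrt\rho)$ by (6). In both cases $\|\chi_1-\chi_0\|=o(\eta_+)$.

**Step 2: A deterministic lower bound.** Put $\Theta_i=\hat\Lambda_i-\lambda_{\min}(\hat\Lambda_i)I$ and $\bar\Theta=\frac1n\sum_i\Theta_i$. Define a bounded positive semidefinite operator $E$ by
$$(Ew)_i=(I-X_iX_i^\top)w_i\Theta_i+((I-P_0)w)_i.$$
For tangent $w$, the matrix $X_i^\top w_i$ is skew-symmetric, and therefore $\langle w,\mathcal M_0w\rangle=\langle w,(\mathcal M_1+E)w\rangle$. The inverse of a compression, extended by zero, is at most the full inverse. Hence
$$R_0\preceq(\mathcal M_1+E)^{-1}\preceq R_1-cR_1ER_1.$$
The second inequality follows from $I-(I+F)^{-1}\succeq F/(1+\|F\|)$, applied to $F=R_1^{1/2}ER_1^{1/2}$.

Fix a unit vector $u$, and let $E_u\succeq0$ be the matrix of the form $x\mapsto\langle xu^\top,E(xu^\top)\rangle$ on $\mathbb R^N$. Each $X_iuu^\top$ is a unit normal vector, so
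$$\operatorname{tr}E_u\ge(d-r)\,n\,u^\top\bar\Theta u+n.$$
The operator $R_1$ is left multiplication by a matrix that is at least $I/8$. Thus $u^\top\chi[R_1ER_1]u\ge s\operatorname{tr}E_u/(64N)$, and
$$\chi_1-\chi_0\succeq c\,(s\bar\Theta+I/D).\tag{16}$$
This proves the lemma for $r=1$.

**Step 3: The multipliers are not scalar when $r\ge2$.** Independently of $A$, choose a uniform set $S$ of size $\lfloor\alpha n\rfloor$ and a uniform index $i\in S$. By Lemma 3.6(a),(b) and Markov's inequality, w.h.p. $i\notin T$ and
$$\|X_i(\Lambda_i-\chi_0)-h_i^SQ\|_F\le\sqrt\zeta.$$
For such $i$ we have $\Lambda_i-\chi_0\succ0$, so (3) gives
$$Q\Lambda_iQ^\top=\chi^S+|h_i^S|+O(\sqrt\zeta).$$
Condition on $S$, $i$ and $A_{S^cS^c}$, and apply Lemma 3.7(c). W.h.p.,
$$\operatorname{tr}\Theta_i\ge2\big|(Q\Lambda_iQ^\top)_{12}\big|\ge\frac1{\sqrt D\log D}.$$
The index $i$ is uniform on $[n]$ and independent of $A$. So w.h.p. this lower bound on $\operatorname{tr}\Theta_i$ holds for at least half of all blocks. Hence $\operatorname{tr}\bar\Theta\ge1/(2\sqrt D\log D)$.

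Next, $\|\hat\Lambda_i-\Lambda_i\|\le\|\Lambda_i-\lambda I\|^2/\delta$. By Lemma 3.5(b), $\bar\Theta$ is therefore within $O(\rho)$ of a scalar matrix. Since $\rho=o(1/(\sqrt D\log D))$, we get $\bar\Theta\succeq cI/(\sqrt D\log D)$. Substituting into (16) completes the proof. $\square$

## H. Proof of Theorem 3.1

**Part (1).** The overlap is given by Lemma 3.5(a). The case $D\ge(4/c_0)\log n$ was settled in Section 3.3. Passing to subsequences, we may assume $D\lesssim\log n$ and use (8). Let
$$S=\{i:\lambda_{\min}(\Lambda_i-\chi_0)<\eta_+\}\subseteq T.$$
If $S$ is empty, Lemmas 3.10 and 3.9(b) give $\mathcal L_1\succ0$, and Lemma 2.1 gives the conclusion.

Suppose instead that $k=|S|\ge1$. By Lemmas 3.9(c) and 3.6(b),
$$\sum_{i\in S}\|X_i(\Lambda_i-\chi_0)-h_i^SQ\|_F^2\lesssim\zeta^2k/\eta_-^2.$$
So at most $\zeta k$ of these errors exceed $\eta_+$ in norm. By Lemma 3.9(a), each $i\in S$ has $\sigma_r(\Lambda_i-\chi_0)\le\eta_+$. Hence $\sigma_r(h_i^S)\le2\eta_+$ for at least $(1-\zeta)k$ indices in $S$.

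By (7) and Lemma 3.7(b), the probability that any nonempty regular set has this property is at most
$$\sum_{k\ge1}\big(2n\,e^{-(1-o(1))J}\big)^k\to0.$$

**Part (2).** Here $D\le2\log n$, so (8) applies. Suppose that the SDR is tight and that the conclusions of the lemmas hold. Lemmas 3.9(a) and 3.10 give $\Lambda_i\succeq\chi_0+4\eta_-I$ for all $i$. Applying Lemmas 3.9(c) and 3.6(b) to singletons, we obtain
$$\sigma_r(h_i^{\{i\}})\ge3\eta_-\quad\text{for every }i.\tag{17}$$
It remains to show that (17) fails w.h.p.

Fix $S=\{1,\dots,k\}$ with $k=\lfloor\alpha^2n\rfloor=n^{1-o(1)}$. For $i\in S$, let $v^i=X^{\{i\}}-X^SQ_i$, where $Q_i\in O(r)$ minimizes $\|v^i\|_F$. By Lemma 3.6(a), w.h.p. $\|v^i\|_F\lesssim\alpha\sqrt n$ for all $i\in S$.

The matrix $v^i$ vanishes on block $i$ and is independent of block row $i$ of $H$. Gaussian concentration therefore gives
$$\mathbb P\big(\|(Av^i)_i\|_F>D\|v^i\|_F/\sqrt n\big)\le e^{-cD^2}.$$
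Call $i$ *exceptional* if this event occurs. Since $J=o(D^2)$, Markov's inequality shows that w.h.p. at most $ke^{-2J}$ indices in $S$ are exceptional.

Now condition on $A_{S^cS^c}$, with $S$ regular. The events $\{\sigma_r(h_i^S)\le\eta_-\}$ for $i\in S$ are independent. By Lemma 3.7(b), their expected number is $ke^{-(1+o(1))J}\ge n^{\varepsilon-o(1)}$. W.h.p. at least half this many occur, which is more than $ke^{-2J}$. So one of them occurs at an index $i$ that is not exceptional. Since $h_i^{\{i\}}=h_i^SQ_i+(Av^i)_i$, this index satisfies
$$\sigma_r(h_i^{\{i\}})\le\eta_-+O(D\alpha)<3\eta_-,$$
contradicting (17).

**Part (3).** Put $t=s^{-1/2}\le1-c$ and $H_0=tH$, which has off-diagonal variance $1/N$. We compare the two optimal values for the matrix $tA$.

*Upper bound for (OTSM).* On $O_{d,r}^n$ we have $\|YY^\top-Y'Y'^\top\|_F^2\le2n\|Y-Y'\|_F^2$. The Sudakov–Fernique inequality says that, for Gaussian processes with equal means, larger increment variances give a larger expected maximum (Adler and Taylor, 2007, Theorem 2.2.3). Thus, for a standard Gaussian $Z\in\mathbb R^{N\times r}$,
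$$\mathbb E\,tf(X)\le\mathbb E\max_Y\Big\{\frac2{\sqrt d}\langle Z,Y\rangle+t\,rn\,\mu(Y)\Big\},\qquad\mu(Y)=\frac{\|G^\top Y\|_F^2}{rn^2}\in[0,1].$$
Split the first term with weights $1-t$ and $t$.

A standard Gaussian vector in $\mathbb R^d$ has expected norm at most $\sqrt d(1-c/d)$. Applying this to each column of each block, the part with weight $1-t$ contributes at most $(1-t)\,2rn(1-c/d)$.

For the rest, decompose $Y$ along the column space of $G$ and its complement:
$$\langle Z,Y\rangle\le\|Z\|_F\sqrt{rn(1-\mu)}+\sqrt r\,\|G^\top Z\|_F.$$
We have $\mathbb E(\|Z\|_F-\sqrt{rN})_+\le1$ and $2\sqrt{1-\mu}+\mu\le2$. So the rest contributes at most $2trn+O(\sqrt{n/d})$.

By Gaussian concentration, $tf(X)$ has fluctuations of order at most $\sqrt{n/d}=o(n/d)$. Hence w.h.p.
$$tf(X)\le2rn-cn/d.\tag{18}$$

*Lower bound for the SDR.* As in Montanari and Sen (2016), we use the top eigenvectors of the noise. Let $\Pi$ project onto the top $m=\lceil\sqrt n\rceil$ eigenvectors of $H_0$, and put $U^0=(rn/m)\Pi$. Eigenvalue rigidity (Erdős, Yau and Yin, 2012) gives w.h.p.
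$$\lambda_m(H_0)\ge2-O((m/N)^{2/3})=2-o(1/d).$$

The projection $\Pi$ is uniformly distributed. So $\Pi_{ii}$ has the law of $(\Xi\Xi^\top)^{-1/2}\Xi_1\Xi_1^\top(\Xi\Xi^\top)^{-1/2}$, where $\Xi$ is a standard Gaussian $d\times N$ matrix and $\Xi_1$ consists of its first $m$ columns. Put $\omega=\sqrt{\log n/(md)}=o(1/d)$. Chi-square and Gaussian singular value bounds give, w.h.p. for all $i$,
$$\operatorname{tr}U^0_{ii}=r+O(\omega),\qquad\|U^0_{ii}\|\le(1+o(1))\,r/d.$$

For a large constant $K$, we can therefore choose $0\le t_i\lesssim\omega/d$ so that every diagonal block of
$$U=(1-K\omega)U^0+\operatorname{BlkDiag}(t_iI_d)$$
has trace $r$. Since $r/d\le r/(r+1)$, the matrix $U$ is feasible. Its value satisfies
$$\langle tA,U\rangle\ge\langle H_0,U\rangle\ge2rn-o(n/d),$$
which exceeds (18). $\square$

## I. Proof of Proposition 3.3

We use the second moment method, as in Perry, Wein, Bandeira and Moitra (2018). Under pure noise, the likelihood ratio has second moment $\mathbb E\exp(\|G^\top G'\|_F^2/(2\sigma^2))$, where $G'$ is an independent copy of $G$.

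Realize $G'_i$ as the polar factor of a standard Gaussian $Z_i\in\mathbb R^{d\times r}$. Then $\mathbb E[Z_i\mid G_i']=aG'_i$, where $aI=\mathbb E|Z_i|$ and $a^2=(1+o(1))d$. By Jensen's inequality, the second moment is at most
$$\mathbb E\exp\Big(\frac{\|G^\top Z\|_F^2}{2a^2\sigma^2}\Big)=\Big(1-\frac n{a^2\sigma^2}\Big)^{-r^2/2}=O(1),$$
because $n/(a^2\sigma^2)=(1+o(1))/s$. By Cauchy–Schwarz, an event whose probability vanishes under pure noise also has vanishing probability under (2). No test can therefore have both error probabilities tending to zero. $\square$
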